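# THE EXACT PRICE OF SAFE CLUSTER FUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cluster-based active clustering improves a partition by fusing clusters on the evidence of pairwise human queries. Its existing guarantee says that a fusion cannot lower the normalized mutual information (NMI) when the clusters share a dominant class, both have purity at least $t\ge 0.7$, and the current NMI is at least $2(1.0586-t)$. All three hypotheses concern the unknown ground truth, and they exclude many good fusions. We remove them. We give a test that, with probability $1-\delta$, rejects any harmful fusion and accepts any fusion that achieves a fraction $\gamma$ of the ideal NMI gain. When the NMI is bounded away from zero and no cluster holds a majority of the samples, its expected number of queries is of order

$$\frac{K\,M^{1-\gamma}}{\min\{1,\gamma\log M\}^2}\,\log\frac1\delta .$$

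Here $K$ bounds the number of classes, and $M$ is the size of the fused cluster divided by the size of its smaller part. The cost does not depend on the dataset size, and it is optimal in $K$, $M$, $\gamma$ and $\delta$ simultaneously. In fact we prove a dichotomy. Given a common dominant class, purity at least $t$ and NMI at least $n$, safe fusion needs no queries if $n\ge 2(1-t)$. For every other pair $(t,n)$ it needs the number displayed above.

## 1 INTRODUCTION

Active Constrained Clustering (ACC) asks an oracle whether two samples belong to the same class (must-link) or not (cannot-link), and uses the answers to repair a clustering (Basu et al., 2004). Cluster-based methods save queries by fusing whole clusters at once (Van Craenendonck et al., 2017). One wrong decision then affects many samples, so these methods need a reliable rule for when to fuse.

Three kinds of rules have been used or analyzed. **(1) Representative-based rules** compare one sample from each cluster (Van Craenendonck et al., 2017), and can be misled by impure clusters. **(2) Perfect merges**, which join two subsets of one class, never lower NMI (Gösgens et al., 2021). **(3) Purity-based rules** tolerate outliers. Theorem 1 of *Active Probabilistic Clustering* (APC; Anonymous), which also appears as Theorem 2.5 of Deng et al. (2024), considers two clusters with a common dominant class and purities $t_1,t_2\ge0.7$. It shows that their fusion is safe when the current NMI is at least $2(1.0586-\min\{t_1,t_2\})$.

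This is the strongest fusion guarantee we know of in the literature. It does not say what to do when its hypotheses fail or cannot be checked.

**Our Contributions.** We extend the guarantee to clusters of arbitrary composition, and determine how many queries the extension costs.

- We give a *fusion test with no purity or dominant-class constraint* (Section 3). It is safe at every NMI value and estimates the NMI itself from pairwise queries.
- We prove a *matching lower bound* for all adaptive randomized tests. It shows that unequal cluster sizes have a polynomial cost, with exact exponent $1-\gamma$.
- We *locate the region in which fusion is free*. Its boundary is $n=2(1-t)$, so both the restriction $t\ge0.7$ and the slack $0.0586$ disappear. The query cost jumps at this boundary.

Safety above the boundary follows quickly from a known entropy inequality (Audenaert, 2014). Our main contribution is the test and its optimality everywhere below the boundary.

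## 2 CLUSTER FUSION WITH PAIRWISE QUERIES

All logarithms are natural. Let $\Omega=\{w_1,\dots,w_k\}$ be a known clustering of $N$ samples. Let $C$ be the unknown ground truth, which has at least two and at most $K$ classes. Entropy $\mathbb H$ and mutual information $\mathbb I$ refer to the cluster and class of a uniformly random sample.

**Definition 2.1** (Fusion). *Fusing $w_1$ and $w_2$ gives $\Omega^*=\{w_1\cup w_2,w_3,\dots,w_k\}$. The NMI values before and after are*

$$n_1=\frac{2\,\mathbb I(\Omega;C)}{\mathbb H(\Omega)+\mathbb H(C)},\qquad n_2=\frac{2\,\mathbb I(\Omega^*;C)}{\mathbb H(\Omega^*)+\mathbb H(C)}.$$

*A dominant class of $w_i$ is a class $c$ maximizing $|w_i\cap c|/|w_i|$, and the maximum is the purity $t_i$. We write $p=|w_1|\le q=|w_2|$, $m=q/p$ and $M=1+m\ge2$.*

Put $\Delta h=\mathbb H(\Omega)-\mathbb H(\Omega^*)$. Fusion cannot increase mutual information, so $n_2-n_1$ is at most the *ideal gain*

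$$G=\frac{n_1\,\Delta h}{\mathbb H(\Omega^*)+\mathbb H(C)}.$$

The query strategy of APC uses $G$ as an approximation of $n_2-n_1$.

**Definition 2.2** (Fusion Test). *A fusion is harmful if $n_2<n_1$, and $\gamma$-useful if $n_2-n_1\ge\gamma G$. A test sees $\Omega$, makes adaptive randomized pairwise queries anywhere in the dataset, and accepts or rejects the fusion. The oracle answers correctly. The test is $(\gamma,\delta)$-valid on a family of instances if it accepts each harmful fusion in the family with probability at most $\delta$, and each $\gamma$-useful one with probability at least $1-\delta$.*

**Definition 2.3** (Price of Fusion). *Let $\mathcal F(t,n,K,M)$ be the family of instances, of any size $N$, such that:*

- *there are at most $K$ classes, $(p+q)/p=M$, and no cluster of $\Omega$ has more than $N/2$ samples;*
- *$w_1$ and $w_2$ have a common dominant class, $t_1,t_2\ge t$, and $n_1\ge n$.*

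*The price $\mathcal Q$ is the infimum, over $(\gamma,\delta)$-valid tests on this family, of the worst-case expected number of queries.*

Throughout, we write

$$\sigma=\min\{1,\gamma\log M\},\qquad \Lambda=M^{1-\gamma}/\sigma^2 .$$

**Theorem 1** (Optimal Guarantee for Cluster Fusion). *Let $t\in[0,1]$, $n\in(0,1)$, $\gamma\in(0,\frac12]$, $\delta\in(0,\frac1{10}]$ and $K\ge4$, and let $M\ge2$ be rational.*

*(i) If $w_1$ and $w_2$ have a common dominant class and $n_1\ge2(1-\min\{t_1,t_2\})$, then $n_2\ge n_1$.*

*(ii) Suppose no cluster of $\Omega$ has more than $N/2$ samples. For arbitrary purities, dominant classes and $n_1$, Algorithm 1 makes $O(n^{-2}K\Lambda\log(1/\delta))$ queries in expectation, with an absolute implied constant. It accepts a harmful fusion with probability at most $\delta$. If $n_1\ge n$, it accepts a $\gamma$-useful fusion with probability at least $1-\delta$.*

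*(iii) The price of fusion is*

$$\mathcal Q=\begin{cases}0,& n\ge2(1-t),\\[2pt] \Theta\big(K\Lambda\log(1/\delta)\big),& n<2(1-t),\end{cases}$$

*with constants depending only on $(t,n)$. In the second case $\mathcal Q\ge\frac1{3200}KM^{1-\gamma}\log\frac1{8\delta}$, however close $(t,n)$ is to the boundary.*

The proof is in Appendix A. Part (i) contains the APC theorem. At purity $0.7$, for example, it lowers the required NMI from $0.7172$ to $0.6$. Part (ii) reaches fusions that no purity constraint can certify, such as that of two similar mixtures of many classes. Part (iii) shows that once the purity and NMI constraints fall short of (i), knowing them saves at most a constant factor over the test that ignores purity.

For clusters of comparable size, the price below the boundary is $\Theta(K\gamma^{-2}\log(1/\delta))$. When $M\ge e^{1/\gamma}$, it is $\Theta(KM^{1-\gamma}\log(1/\delta))$. The reason for this exponent is that samples making up a fraction of about $M^{\gamma-1}$ of the larger cluster can decide whether a fusion is harmful or $\gamma$-useful.

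## 3 A QUERY-OPTIMAL FUSION TEST

### 3.1 THE CRITICAL NMI

We first identify the quantity to be tested. Let $P_c=|w_1\cap c|/p$ and $Q_c=|w_2\cap c|/q$. Define

$$\phi(r)=(1+r)\log(1+r)-r\log r,\qquad D(a)=\phi(a)-\sum_{c:P_c>0}P_c\,\phi\!\left(\frac{aQ_c}{P_c}\right)\quad(a>0).$$

The function $\phi$ is increasing and concave, with $\phi(0)=0$. The quantity $D(a)/(1+a)$ is the Jensen–Shannon divergence of $P$ and $Q$ with weights in the ratio $1:a$ (Lin, 1991). Put $\Phi=\phi(m)$, and call $\theta=2D(m)/\Phi$ the *critical NMI*.

**Lemma 1** (Exact Gain). *We have*

$$n_2-n_1=\frac{\Delta h}{\mathbb H(\Omega^*)+\mathbb H(C)}\,(n_1-\theta).\tag{1}$$

*Thus the fusion is harmful exactly when $\theta>n_1$, and $\gamma$-useful exactly when $\theta\le(1-\gamma)n_1$.*

Our estimator of $D(a)$ has cost proportional to $a$, so applying it at $a=m$ would not give the exponent $1-\gamma$. The next lemma lets us work at a smaller size ratio.

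**Lemma 2** (Change of Size Ratio). *For $\beta\in(0,1]$,*

$$\beta D(m)\le D(M^\beta-1)\le D(m).\tag{2}$$

### 3.2 HUMAN TEST

**Race.** A race with parameter $v>0$ begins by drawing a uniform pivot from $w_1$. Each round chooses $w_2$ with probability $1/(1+v)$, and $w_1$ otherwise. It then draws a uniform sample from the chosen cluster and queries it against the pivot. All draws are with replacement and may return the pivot itself. The race stops at the first must-link. It outputs $1$ if that sample came from $w_2$, and $0$ otherwise.

The value $\phi(a)-D(a)$ is an integral over $v$ of the mean output of a race. Sampling $v$ with a suitable intensity gives the following estimator.

**Lemma 3** (Local Estimate). *Let $K_1\le K$ be the number of classes meeting $w_1$. For $a,\epsilon>0$ and $\delta\le\frac12$, one can estimate $D(a)$ within $\epsilon$, with probability at least $1-\delta$, using $O(K_1a\,\epsilon^{-2}\log(1/\delta))$ expected queries. Neither $K_1$ nor $K$ needs to be known.*

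**NMI Estimate.** The same sampling scheme applies to the entropies that determine $n_1$.

**Lemma 4** (Global Estimate). *Given $K$, $\eta>0$ and $\delta\le\frac12$, one can estimate $n_1$ within $\eta$, with probability at least $1-\delta$, using $O(K(\eta\,\mathbb H(\Omega))^{-2}\log(1/\delta))$ expected queries. If $K$ is unknown, an extra factor $(3+\log N)^2$ suffices.*

---

**Algorithm 1: Fusion Test**

**Input:** $\Omega$, $w_1$, $w_2$, and parameters $K,n,\gamma,\delta$.

1. Set $\kappa=\min\{\gamma,1/\log M\}$, $\beta=1-\gamma+\kappa$ and $\eta=\kappa n/4$.
2. Use Lemma 3 to obtain $\hat\theta$ within $\eta$ of $\theta'=2D(M^\beta-1)/\Phi$, with failure probability $\delta/2$.
3. Use Lemma 4 to obtain $\hat n$ within $\eta$ of $n_1$, with failure probability $\delta/2$.
4. Accept if and only if $\hat\theta+\eta\le\beta(\hat n-\eta)$.

---

### 3.3 CLUSTERING UPDATE

APC asks for *Monotonicity*: stopping the procedure at any time should leave a clustering at least as good as the earlier ones. A lower bound on NMI survives every safe fusion, so one such bound is enough for a whole run. It can be obtained once from Lemma 4.

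**Corollary 1** (Monotonicity). *Suppose the initial NMI is at least $n>0$, and candidate pairs are proposed by any adaptive rule. For the $j$-th candidate, run Algorithm 1 with confidence parameter $\delta/(j(j+1))$, omit Step 3, and replace $\hat n-\eta$ by $n$. With probability at least $1-\delta$, the NMI never decreases and every candidate with $\theta\le(1-\gamma)n$ is fused. The $j$-th test makes $O(n^{-2}K_1\Lambda\log(j/\delta))$ expected queries, where $K_1$ and $\Lambda$ refer to that candidate. It needs no bound on $K$ and no condition on the largest cluster.*

## 4 RELATED WORK

**Guarantees for Fusion.** The closest results are those of APC and Deng et al. (2024). Like them, we compare the loss of mutual information with $\Delta h$. Audenaert (2014) bounds the weighted Jensen–Shannon divergence by the entropy of the weights times the total variation distance. Together with Eq. (1), this implies Theorem 1(i), for which we include a direct proof. Relations between skewed relative entropy and $\chi^2$-type divergences appear in Audenaert (2014) and Melbourne et al. (2018). Our Eq. (5) is an identity of that kind.

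**Pairwise Query Complexity.** Mazumdar & Saha (2017) and Teo et al. (2026) study the number of queries needed to recover an entire clustering, which grows with $N$. Nayak et al. (2022) estimate NMI from few annotations using learned surrogate models. We know of no earlier tight query bound for deciding whether a fusion improves NMI.

**Entropy Estimation.** Estimating entropy from the time until a pivot's class recurs is an idea used by Montgomery-Smith & Schürmann (2014). Pivot-based streaming estimators were developed by Acharya et al. (2019) and Aliakbarpour et al. (2022), the latter using $O(K\epsilon^{-2}\log^4(1/\epsilon))$ samples. The trade-off between samples and memory is studied further in arXiv:2612.32352. Lemma 4 adapts the pivot idea and serves only as a subroutine. Our allocation of effort across scales follows the variance–cost rule of multilevel Monte Carlo (Giles, 2008; Rhee & Glynn, 2015).

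## 5 CONCLUSION

Purity and NMI constraints make fusion free exactly when $n\ge2(1-t)$. Everywhere else, safe fusion is still possible at a cost independent of $N$, and we have determined that cost up to constants depending on $(t,n)$.

The results are theoretical and worst-case, and the constants are not optimized. The lower bound uses large clusters. For small clusters, identifying the class of every sample may be cheaper than running races. We leave open the case of noisy oracles and the exact dependence of the constants on $(t,n)$.

## A PROOFS

### A.1 PROOFS OF LEMMA 1 AND THEOREM 1(i)

For $a,b\ge0$, let

$$g(a,b)=(a+b)\log(a+b)-a\log a-b\log b .$$

This function is nonnegative and nondecreasing in each argument. It satisfies $g(0,b)=0$, and $g(a,b)=a\phi(b/a)$ for $a>0$.

*Proof of Lemma 1.* Joining two cells of sizes $a$ and $b$ lowers the entropy of a partition by $g(a,b)/N$. Hence $\Delta h=p\Phi/N$, and

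$$\mathbb H(\Omega,C)-\mathbb H(\Omega^*,C)=\frac pN\sum_c g(P_c,mQ_c)=\frac pN\big(\Phi-D(m)\big).$$

Subtracting gives $\mathbb I(\Omega;C)-\mathbb I(\Omega^*;C)=pD(m)/N=\theta\Delta h/2$. With $S=\mathbb H(\Omega^*)+\mathbb H(C)>0$, we obtain

$$n_2S=2\,\mathbb I(\Omega;C)-\theta\Delta h=n_1(S+\Delta h)-\theta\Delta h,$$

which is Eq. (1). $\square$

*Proof of Theorem 1(i).* Let $t_0=\min\{t_1,t_2\}$. Keeping only the common dominant class in the sum gives

$$\Phi-D(m)\ge g(t_1,mt_2)\ge g(t_0,mt_0)=t_0\Phi .$$

Thus $\theta\le2(1-t_0)\le n_1$, and Lemma 1 applies. $\square$

### A.2 PROOF OF LEMMA 2

**Integral Representation.** Let $\mu_a(dv)=\min\{a,1/v\}\,dv$ on $(0,\infty)$. Splitting the integrals at $v=1/a$ gives, for $\rho>0$,

$$\int\frac{\rho}{\rho+v}\,\mu_a(dv)=a\rho\log\Big(1+\frac1{a\rho}\Big)+\log(1+a\rho)=\phi(a\rho),\tag{3}$$

$$\int\frac{\mu_a(dv)}{(1+v)^2}=\frac a{1+a}+\Big(\log(1+a)-\frac a{1+a}\Big)=\log(1+a).\tag{4}$$

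Summing over classes with $P_c+Q_c>0$, define

$$A(v)=\sum_c\frac{P_cQ_c}{Q_c+vP_c},\qquad \chi(v)=\sum_c\frac{v(P_c-Q_c)^2}{Q_c+vP_c}.$$

The function $\chi$ is nonnegative and nondecreasing. Divide the identity

$$(P_c+vQ_c)(Q_c+vP_c)-(1+v)^2P_cQ_c=v(P_c-Q_c)^2$$

by $Q_c+vP_c$ and sum over $c$. This gives $(1+v)-(1+v)^2A(v)=\chi(v)$. In particular, $A(v)\le1/(1+v)$. Applying Eq. (3) with $\rho=1$ and with $\rho=Q_c/P_c$ yields

$$D(a)=\phi(a)-\int A\,d\mu_a=\int\frac{\chi(v)}{(1+v)^2}\,\mu_a(dv).\tag{5}$$

**Comparison.** Let $a=M^\beta-1\in(0,m]$. Since $\mu_a\le\mu_m$, Eq. (5) gives $D(a)\le D(m)$.

For the other inequality, Eq. (4) shows that

$$f_a(v)=\frac{\min\{a,1/v\}}{(1+v)^2\log(1+a)}$$

is a probability density. The ratio $f_a/f_m$ is continuous and nondecreasing in $v$. Both densities integrate to one, so there is $v_0>0$ with $f_a\le f_m$ on $(0,v_0]$ and $f_a\ge f_m$ on $[v_0,\infty)$. Therefore

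$$\frac{D(a)}{\log(1+a)}-\frac{D(m)}{\log(1+m)}=\int\big(\chi(v)-\chi(v_0)\big)\big(f_a(v)-f_m(v)\big)\,dv\ge0 .$$

Since $\log(1+a)=\beta\log(1+m)$, this proves Eq. (2). $\square$

### A.3 PROOFS OF LEMMAS 3 AND 4

Both estimators use the following sampling scheme.

**Lemma 5.** *Let $\mu$ be a known $\sigma$-finite measure. Suppose that for each $v$, a repeatable experiment outputs a bit of mean $B(v)\le b(v)$ using at most $\ell(v)$ expected queries. Here $b>0$ is known, and $\ell\ge1$ is known up to a constant factor. If $Z=\int\sqrt{b\ell}\,d\mu<\infty$ and $\delta\le\frac12$, then $\int B\,d\mu$ can be estimated within $\epsilon$, with probability at least $1-\delta$, using $O(Z^2\epsilon^{-2}\log(1/\delta))$ expected queries.*

*Proof.* Put $\pi(v)=4Z\epsilon^{-2}\sqrt{b(v)/\ell(v)}$. Multiplying $\ell$ by a constant leaves $\pi$ unchanged, so $\pi$ is known. Draw a Poisson process of intensity $\pi\,d\mu$. At each of its points $v$, run an independent experiment with output $Y_v$. The expected number of queries is at most

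$$\int\pi\ell\,d\mu=4Z^2/\epsilon^2 .$$

As $\ell\ge1$, the process is almost surely finite. By the moment formulas for a compound Poisson sum, $\sum_vY_v/\pi(v)$ has mean $\int B\,d\mu$ and variance

$$\int\frac B\pi\,d\mu\le\frac{\epsilon^2}{4Z}\int\sqrt{b\ell}\,d\mu=\frac{\epsilon^2}4 .$$

By Chebyshev's inequality, its error exceeds $\epsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median of $\lceil8\log(1/\delta)\rceil$ independent copies fails with probability at most $\delta$. $\square$

*Proof of Lemma 3.* Condition on the pivot having class $c$. The race then outputs $1$ with probability $Q_c/(Q_c+vP_c)$, and lasts $(1+v)/(Q_c+vP_c)$ rounds on average. Its unconditional mean output is therefore $A(v)\le b(v):=1/(1+v)$. Its expected cost is

$$\sum_{c:P_c>0}\frac{P_c(1+v)}{Q_c+vP_c}\le\ell(v):=\frac{K_1(1+v)}v .$$

For the measure $\mu_a$,

$$Z=\sqrt{K_1}\left(\int_0^{1/a}a\,v^{-1/2}\,dv+\int_{1/a}^\infty v^{-3/2}\,dv\right)=4\sqrt{K_1a}.$$

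Apply Lemma 5 and the first equality in Eq. (5). The unknown $K_1$ enters only as a constant factor in $\ell$. $\square$

*Proof of Lemma 4.* We first estimate $\mathbb H(C\mid\Pi)$ for any known partition $\Pi$. Experiment $j\in\{1,2,\dots\}$ draws a uniform pivot from the dataset. It queries the pivot against up to $j$ independent uniform samples from the pivot's block of $\Pi$, stopping at the first must-link. It outputs $1$ if there is no must-link.

Let $\rho$ be the fraction of the pivot's block that shares its class. The mean output is $B(j)=\mathbb E(1-\rho)^j$, so

$$\sum_{j\ge1}\frac{B(j)}j=\mathbb E[-\log\rho]=\mathbb H(C\mid\Pi).$$

Each block meets at most $K$ classes, so $\mathbb E[1/\rho]\le K$. Since $(1-\rho)^j\le1/(j\rho)$, we may take $b(j)=\min\{1,K/j\}$ and $\ell(j)=\min\{j,K\}$. With $\mu(\{j\})=1/j$,

$$Z=\sum_{j\le K}j^{-1/2}+K\sum_{j>K}j^{-3/2}\le4\sqrt K .$$

If $K$ is unknown, take instead $b(j)=\min\{1,N/j\}$ and the constant function $\ell(j)=K$. Then $Z\le\sqrt K(3+\log N)$.

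Use Lemma 5 to estimate $U=\mathbb H(C)$ and $V=\mathbb H(C\mid\Omega)$ within $\epsilon=\eta\,\mathbb H(\Omega)/4$, each with failure probability $\delta/2$. The estimates $\hat U,\hat V$ are nonnegative. Set $\hat n=2(\hat U-\hat V)/(\mathbb H(\Omega)+\hat U)$. When both estimates succeed,

$$|\hat n-n_1|=\frac{\big|(2-n_1)(\hat U-U)-2(\hat V-V)\big|}{\mathbb H(\Omega)+\hat U}\le\frac{4\epsilon}{\mathbb H(\Omega)}=\eta .\qquad\square$$

### A.4 PROOFS OF THEOREM 1(ii) AND COROLLARY 1

*Proof of Theorem 1(ii).* Lemma 2 gives $\beta\theta\le\theta'\le\theta$. With probability at least $1-\delta$, both estimates in Algorithm 1 have error at most $\eta$. We check correctness on this event.

**Harmful Fusions.** If the test accepts, then

$$\beta\theta\le\theta'\le\hat\theta+\eta\le\beta(\hat n-\eta)\le\beta n_1 .$$

By Lemma 1, the fusion is not harmful.

**Useful Fusions.** Suppose $\theta\le(1-\gamma)n_1$ and $n_1\ge n$. Then $\kappa n_1\ge4\eta$, and

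$$\hat\theta+\eta\le\theta+2\eta\le(\beta-\kappa)n_1+2\eta\le\beta n_1-2\eta\le\beta(n_1-2\eta)\le\beta(\hat n-\eta).$$

Hence the test accepts.

**Query Cost.** We have $\kappa\log M=\sigma$ and $\Phi\ge\log M$. Step 2 estimates $D(M^\beta-1)$ within $\eta\Phi/2\ge n\sigma/8$. Also $M^\beta\le eM^{1-\gamma}$. By Lemma 3, Step 2 costs $O(n^{-2}K_1\Lambda\log(1/\delta))$.

No cluster has more than $N/2$ samples, so $\mathbb H(\Omega)\ge\log2$. By Lemma 4, Step 3 costs $O(K(n\sigma)^{-2}\log^2M\,\log(1/\delta))$. Finally, $\log^2M\le3\sqrt M\le3M^{1-\gamma}$, so this is also within the claimed bound. $\square$

*Proof of Corollary 1.* Each test uses fresh randomness, and $\sum_j1/(j(j+1))=1$. So all estimates succeed with probability at least $1-\delta$. On this event, suppose inductively that the current NMI satisfies $n_1\ge n$. Acceptance gives $\beta\theta\le\hat\theta+\eta\le\beta n\le\beta n_1$, so the NMI does not decrease and the induction continues. If $\theta\le(1-\gamma)n$, then $\hat\theta+\eta\le(\beta-\kappa)n+2\eta\le\beta n$, so the candidate is accepted. The cost is that of Step 2. $\square$

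### A.5 PROOF OF THEOREM 1(iii)

If $n\ge2(1-t)$, part (i) shows that always accepting is valid, so $\mathcal Q=0$. Assume now that $n<2(1-t)$. Part (ii) gives the upper bound. For the lower bound, we construct two random ground truths for the same clustering and show that they are hard to distinguish.

**Parameters.** Put $\bar u=\min\{\frac12,1-t\}$ and $\nu=(n+2\bar u)/2$, so that $n<\nu<2\bar u\le1$. Fix $r_0\in(0,1)$, depending only on $(t,n)$, such that

$$\frac{\phi(r_0)}{\phi(1)}<\min\Big\{\frac14,\;1-\frac\nu{2\bar u}\Big\}.$$

Define $r_1>r_0$ by $\phi(r_1)=\phi(r_0)+\gamma\Phi$. Since $\Phi\ge\phi(1)$ and $\phi$ is concave, $\phi(r_1)\le\frac34\Phi\le\phi(3m/4)$. The numbers $s_i=r_i/m$ therefore satisfy $0<s_0<s_1\le\frac34$.

Let $\theta_i(u)=2u(1-\phi(r_i)/\Phi)$, and let $u_0$ solve $\theta_0(u_0)=\nu$. The choice of $r_0$ gives $\nu/2<u_0<\bar u$. Moreover $\theta_1(u_0)=\nu-2u_0\gamma<(1-\gamma)\nu$. We can thus fix $u\in(u_0,\bar u)$ with

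$$\theta_0(u)>\nu,\qquad\theta_1(u)<(1-\gamma)\nu.\tag{6}$$

**Two Hypotheses.** Let $J=\lfloor(K-2)/2\rfloor\ge K/5$. The classes are $\star$, $\diamond$, and the pairs $(j,y)$ with *color* $j\in\{1,\dots,J\}$ and *bit* $y\in\{0,1\}$. Let $p\to\infty$ through integers for which $mp$ is an integer, with all other parameters fixed.

The clustering has four clusters, of sizes $p$, $mp$, $p^2$ and $p^2$. Under hypothesis $i\in\{0,1\}$, classes are assigned as follows.

- In each of $w_1$ and $w_2$, a fixed set making up a fraction $u$ of the cluster (rounded down) consists of *outliers*. The other samples have class $\star$.
- Each outlier has a uniform color. Its bit is $1$ in $w_1$, and is Bernoulli$(s_i)$ in $w_2$. All colors and bits are independent.
- Fixed fractions $\xi$ of $w_3$ and $1-\xi$ of $w_4$ (rounded down) have class $\diamond$, and the rest have class $\star$. Here $\xi\in(0,\frac12)$ has binary entropy $(1-\nu)\log2$.

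The clusters $w_3$ and $w_4$ hold a fraction $1-o(1)$ of the samples, so $n_1\to\nu>n$. For large $p$, no cluster has more than $N/2$ samples. Since $u<\bar u$, the class $\star$ is dominant in both $w_1$ and $w_2$, with purity at least $t$.

We have $P_\star,Q_\star\to1-u$. By the law of large numbers, $P_{(j,1)}\to u/J$ and $Q_{(j,1)}\to us_i/J$ in probability. No other class meets $w_1$. It follows that

$$D(m)\to\Phi-(1-u)\Phi-u\,\phi(r_i),\qquad\text{so}\qquad\theta\to\theta_i(u).$$

Hence, with probability $1-o(1)$, the instance lies in $\mathcal F(t,n,K,M)$. By Eq. (6) and Lemma 1, with probability $1-o(1)$ the fusion is harmful under hypothesis $0$ and $\gamma$-useful under hypothesis $1$.

**Information in One Bit.** Since $\phi'(r)=\log(1+1/r)\ge1/(1+r)$, we have $(1+r_1)/(1+r_0)\le e^{\gamma\Phi}$. Also $\Phi\le1+\log M\le3\log M$. This gives $e^{\gamma\Phi}\le\sqrt e\,M^\gamma$ and $1-e^{-\gamma\Phi}\le3\sigma$. Consequently,

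$$r_1-r_0\le(1+r_0)\,e^{\gamma\Phi}(1-e^{-\gamma\Phi})\le10\,\sigma M^\gamma,$$

$$\frac{r_1-r_0}{r_1}=\Big(1+\frac1{r_1}\Big)\Big(1-\frac{1+r_0}{1+r_1}\Big)\le\frac{6\sigma}{r_0}.$$

Let $d=\mathrm{KL}(\mathrm{Ber}(s_0)\,\|\,\mathrm{Ber}(s_1))$. We bound KL by the $\chi^2$ divergence and use $s_1\le\frac34$ and $m\ge M/2$:

$$d\le\frac{(s_1-s_0)^2}{s_1(1-s_1)}\le\frac{4(r_1-r_0)^2}{m\,r_1}\le80\,\sigma M^{\gamma-1}\min\Big\{1,\frac{6\sigma}{r_0}\Big\}.\tag{7}$$

**Truncating the Test.** Take any valid test with worst-case expected cost $T_*<\infty$ on $\mathcal F(t,n,K,M)$. Make it stop and reject if it attempts more than $\lceil T_*/\delta\rceil$ queries. By Markov's inequality, this happens with probability at most $\delta$ on each instance of the family. Let $T$ be the number of queries made by the truncated test. The cutoff does not depend on $p$, so

$$\mathbb E_0T\le T_*+o(1),\qquad\mathbb P_0(\text{accept})+\mathbb P_1(\text{reject})\le3\delta+o(1).\tag{8}$$

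**A Stronger Oracle.** Tell the test which samples are outliers, and the classes of all other samples. Only queries between two distinct outliers remain informative. On such a query, report whether their colors agree, and if so reveal both bits. This determines the original answer. Call an outlier *exposed* once its bit is revealed, and let $W$ be the final number of exposed outliers. We claim that

$$\mathbb E_0W\le\frac8J\,\mathbb E_0T.\tag{9}$$

Consider a query involving an unexposed outlier $z$ that has appeared in fewer than $J/2$ earlier queries. Condition on the test's randomness, the transcript so far, all bits, and all colors except that of $z$. The transcript rules out exactly the colors of the outliers already compared with $z$. The color of $z$ is therefore uniform on more than $J/2$ values, and this query exposes $z$ with probability at most $2/J$.

Each query has two endpoints, so the expected number of exposures of this kind is at most $4\,\mathbb E_0T/J$. Every other exposed outlier appears in at least $J/2$ queries, and there are at most $4T/J$ such outliers. This proves Eq. (9).

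**Combining the Bounds.** The colors and the test's randomness have the same law under both hypotheses. Conditional on them, the transcript and the decision are determined by the successively revealed bits. Each newly revealed bit is independent of the past. It contributes divergence $d$ if its sample lies in $w_2$, and $0$ if it lies in $w_1$. By the chain rule and data processing, the laws $\mathcal L_0,\mathcal L_1$ of the decision satisfy

$$\mathrm{KL}(\mathcal L_0\|\mathcal L_1)\le d\;\mathbb E_0W\le\frac{8d}J\,\big(T_*+o(1)\big).$$

The Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Theorem 14.2) states that $\mathcal L_0(E)+\mathcal L_1(E^c)\ge\frac12\exp(-\mathrm{KL}(\mathcal L_0\|\mathcal L_1))$ for every event $E$. Take $E$ to be acceptance. By Eq. (8), the left side is at most $4\delta$ for large $p$, so $\mathrm{KL}(\mathcal L_0\|\mathcal L_1)\ge\log\frac1{8\delta}$.

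Let $p\to\infty$, and use Eq. (7) and $J\ge K/5$. We obtain

$$T_*\ge\frac{KM^{1-\gamma}}{3200\,\sigma}\,\max\Big\{1,\frac{r_0}{6\sigma}\Big\}\,\log\frac1{8\delta}.$$

Since $\sigma\le1$, the first entry of the maximum gives the bound that is uniform in $(t,n)$. For $\delta\le\frac1{10}$ we have $\log\frac1{8\delta}\ge0.09\log\frac1\delta$. The second entry therefore bounds $T_*$ below by an absolute constant times $r_0K\Lambda\log(1/\delta)$. As $r_0$ depends only on $(t,n)$, this completes the proof of Theorem 1. $\square$
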